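\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}_V}
\newcommand{\MISE}{\mathrm{MISE}}

\newtheorem*{mtheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Verification of game-theoretic explainers at optimal cost using Monte Carlo sampling with random coalition structure}
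\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Explanations of Machine Learning (ML) models based on the Shapley value are usually approximate, and their error is usually assessed by recomputing them, at a cost that grows with the number of predictors. We determine the cost of checking an explanation without recomputing it. Given a bounded game and a claimed vector of values, the task is to decide whether the claim is within Euclidean distance $\eps$ of the truth or at distance at least $2\eps$. In the worst case over the number of players, this takes $\Theta(\eps^{-2}\log\frac1\eps\log\log\frac1\eps)$ evaluations for the Shapley value and $\Theta(\eps^{-2}\log\frac1\eps)$ evaluations for weighted Banzhaf values. To our knowledge, no bound independent of the number of players was known for the Shapley value. For Banzhaf values the best such bounds were $O(\eps^{-6})$, and $O(\eps^{-4})$ with an interactive prover. Our algorithm samples on a product space of coalitions and features, so for marginal games each evaluation is a single model call. It also estimates the mean integrated squared error of an arbitrary Shapley or Owen explainer without any ground truth.
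\end{abstract}

{\small {\bf keywords}: ML interpretability, Shapley value, coalitional values, Monte Carlo sampling, query complexity}

\section{Introduction}

Attributions computed from Machine Learning (ML) models are used to justify credit decisions and have been proposed as a basis for paying the owners of training data. The party that relies on an attribution, such as a regulator or a model validator, is often not the party that computed it and has far fewer resources. It is therefore natural to ask whether checking an attribution is cheaper than producing it.

Many attribution methods come from cooperative game theory. One defines a set function $v$ on the subsets of $N=\{1,\dots,n\}$ and reports a game value $h[v]\in\R^n$, most often the Shapley value \cite{Shapley}. For a model $f$, a predictor vector $X$ and an observation $x$, a standard choice is the marginal game
\[
v^{ME}(S;x)=\E[f(x_S,X_{-S})],\quad S\subseteq N.
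\]
Since $h[v]$ is a sum of $2^n$ terms, what is reported is an approximation $a\in\R^n$. It may come from a sampling run, from a trained explainer network \cite{FastSHAP}, or from an untrusted party. We study how many evaluations are needed to find out whether $\|a-h[v]\|$ is small.

The direct approach is to recompute. For bounded games, Li, Yu and Low \cite{Adalina} approximate Shapley and Banzhaf values to Euclidean error $\eps$ with $O(n\eps^{-2})$ evaluations. Taking the inner product of two independent estimates of the error, in the manner of \cite{KongValiant}, lowers the cost of a check to $O(\sqrt n\,\eps^{-2})$, which still grows with $n$.

For Banzhaf values, which are the slopes of the best linear approximation of the game, the dependence on $n$ can be removed. The noise stability estimators of Matulef et al.\ \cite{MORS} and Saunshi et al.\ \cite{Saunshi} lead to checks with $O(\eps^{-8})$ and $O(\eps^{-6})$ evaluations. Karchmer, Pawelczyk and Neel \cite{KPN} posed the verification problem for attributions and reduced the cost of the verifier to $O(\eps^{-4})$ by interacting with a prover. (The accuracy parameter of these papers corresponds to our $\eps^2$.) These results do not cover the Shapley value, and they leave the optimal cost undetermined.

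Our starting point is the work of Kotsiopoulos, Miroshnikov, Filom and Ravi Kannan \cite{KMFR}. Extending \cite{SK}, they write marginal game values, group values and coalitional values as single expectations over a product space of coalitions and features, so that the game itself is never evaluated, and they reweight one sample of coalitions to serve all players. We apply this idea to the \emph{error} of an explanation. The groups are now chosen by the verifier, first at random and then from the data, and the product space gets extra coordinates that tilt the coalitions toward a group. We obtain the following.

\begin{itemize}
\item[($i$)] A sampling algorithm verifies Shapley values with $O(\eps^{-2}\log\frac1\eps\log\log\frac1\eps)$ evaluations and weighted Banzhaf values with $O(\eps^{-2}\log\frac1\eps)$ evaluations. It needs no prover, and its cost depends neither on $n$ nor on the size of the background dataset; see Theorem \ref{thm:upper} and Algorithm \ref{alg}.

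\item[($ii$)] The mean integrated squared error (MISE) of any explainer of marginal Shapley values can be estimated with $\tilde O(\eps^{-2})$ model calls. For Owen values with $m$ groups the cost is $\tilde O(m\eps^{-2})$; see Theorem \ref{thm:mise}.

\item[($iii$)] Both bounds in ($i$) are optimal among all adaptive randomized algorithms, including the logarithmic factors; see Theorem \ref{thm:lower}. In particular, the Shapley value is strictly harder to verify than the Banzhaf value.
\end{itemize}

\noindent{\bf Structure of the paper}. Section \ref{sec:prelim} fixes the notation, states the main theorem and reviews related work. Section \ref{sec:upper} constructs and analyzes the sampling algorithm. Section \ref{sec:lower} proves the matching lower bounds, and Section \ref{sec:examples} gives examples. Two classical tools are stated in the Appendix.

\section{Preliminaries}\label{sec:prelim}

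\subsection{Notation and hypotheses}

We write $\one_S\in\{0,1\}^n$ for the indicator of $S\subseteq N$ and set $\one=\one_N$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, and the total variation norm of a signed measure. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm. Games are accessed as follows.

\begin{itemize}
\item[\bf(A1)] The game is a function $v:2^N\to[-1,1]$. We do not require $v(\varnothing)=0$.
\item[\bf(A2)] A query at $S$ returns a number in $[-1,1]$ with mean $v(S)$, using fresh randomness each time.
\end{itemize}

Exact evaluation is a special case of (A2). We count only queries. Throughout, $0<\eps\le\eps_0$ and $L=\log(1/\eps)$. The positive constants $\eps_0,c,C$ may depend on the fixed parameters $p_0$ and $\eta$ introduced below, and on nothing else. The notation $o(\cdot)$ refers to $\eps\to0$ and is uniform in $n$, the game and the claim.

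\subsection{Game-theoretic explainers and their verification}

\subsubsection{Games and game values}

For $z\in[0,1]^n$ let $\cS_z$ be the random coalition that contains each player $i$ independently with probability $z_i$. The multilinear extension of $v$ is $F(z)=\E[v(\cS_z)]$. We consider the game values
\begin{equation}\label{value}
h[v]=\int\nabla F(p\one)\,\mu(dp).
\end{equation}
The Lebesgue measure on $[0,1]$ gives the Shapley value $\varphi$ \cite{Owen72}. The unit mass at a fixed $p_0\in(0,1)$ gives the weighted Banzhaf value $Bz$, the ordinary one being $p_0=\frac12$. We set
\[
\kappa=L\log L\ \text{ if }h=\varphi,\qquad \kappa=L\ \text{ if }h=Bz.
\]

Let $\sigma=\sqrt{p(1-p)}$. The $p$-biased Fourier expansion and Parseval's identity \cite[\S8.4]{OD} read
\begin{equation}\label{fourier}
F(p\one+\sigma\xi)=\sum_{k\ge0}H_k(\xi),\qquad H_k(\xi)=\sum_{|A|=k}\hat v_p(A)\prod_{i\in A}\xi_i,\qquad\sum_A\hat v_p(A)^2=\E[v(\cS_{p\one})^2].
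\end{equation}
In particular $\sigma\,\partial_iF(p\one)=\hat v_p(\{i\})$. Hence, for every real-valued game,
\begin{equation}\label{bessel}
\|h[v]\|\le\int\sigma^{-1}\big(\E[v(\cS_{p\one})^2]\big)^{1/2}\mu(dp),
\end{equation}
and $\|\varphi[v]\|\le\pi$ under (A1).

Given a partition $\mathcal P=\{S_1,\dots,S_m\}$ of $N$, let $Q_j$ be the union of the groups that precede $S_j$ in a uniformly random order of the groups. The Owen value \cite{Owen77} of a player in $S_j$ is its Shapley value in the game $v_j(T)=\E[v(Q_j\cup T)]$, $T\subseteq S_j$. The next lemma is the form in which we use the product space representation of \cite{KMFR}.

\begin{lemma}\label{lem:product}
If $|f|\le1$, then $v^{ME}(\cdot;x)$ and each $v^{ME}_j(\cdot;x)$ satisfy {\rm(A1)--(A2)}, with one model call per query.
\end{lemma}

\begin{proof}
Draw $X$, from the background dataset if the game is the empirical one, and draw $Q_j$ independently. Return $f(x_S,X_{-S})$, where $S=Q_j\cup T$ in the second case.
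\end{proof}

\subsubsection{The verification problem}

\begin{definition}
An $\eps$-verifier for $h$ is a randomized algorithm that receives $a\in\R^n$ and queries $v$ adaptively. With probability at least $\frac23$, it accepts if $\|h[v]-a\|\le\eps$ and rejects if $\|h[v]-a\|\ge2\eps$. We denote by $K_h(n,\eps)$ the least worst-case number of queries of an $\eps$-verifier.
\end{definition}

\begin{mtheorem}
As $\eps\to0$,
\[
\sup_nK_\varphi(n,\eps)=\Theta\Big(\frac{\log\frac1\eps\,\log\log\frac1\eps}{\eps^2}\Big),\qquad
\sup_nK_{Bz}(n,\eps)=\Theta\Big(\frac{\log\frac1\eps}{\eps^2}\Big).
\]
The lower bounds hold already for $a=0$, games with values in $\{-1,1\}$, and exact evaluations.
\end{mtheorem}

This is the combination of Theorems \ref{thm:upper} and \ref{thm:lower}.

\subsection{Relevant works}

Approximate explainers are commonly assessed against exact values on small problems \cite{KMFR} or against another sampling estimate \cite{Yang}. The criterion of Frye et al.\ \cite{Frye} needs no ground truth, but it measures the error of the game and not that of its value. Bhattacharjee and von Luxburg \cite{BvL} study a different audit, that of the local fidelity of an explanation.

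The closest works are \cite{MORS,Saunshi,KPN}. They isolate the linear part of a game by extrapolating its noise stability, and the verifier of \cite{KPN} subtracts two quantities of order one, each estimated to accuracy $\eps^2$. This alone costs $\eps^{-4}$ evaluations. We also extrapolate, but we do so for a linear functional of the game, which is only needed to accuracy about $\eps$.

Several other ingredients are borrowed. The random signed partition is the sketch of \cite{AMS,CCF}. Extracting the linear part of a function with a signed measure of logarithmic norm is the idea behind Pisier's bound for the Rademacher projection \cite{Pisier}, and Lemma \ref{lem:extremal} is in the spirit of Bourgain's proof that this bound is sharp \cite{Bourgain}. The random threshold in Theorem \ref{thm:mise} is a form of precision sampling \cite{AKO}. Testing against a Gaussian mixture is a standard device for lower bounds \cite{IS}.

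\section{Monte Carlo sampling for the error of an explanation}\label{sec:upper}

The algorithm has two steps. The first estimates the error of the claim, summed over random groups of players. The estimate is dominated by noise, but it gives a direction $y\in\R^n$ that is slightly correlated with the error. The second step measures the error along $y$. This is cheap because $y$ is close enough in distribution to a direction chosen independently of the game.

We begin with a reduction. The dual game $v^*(S)=-v(N\setminus S)$ satisfies $\nabla F^*(p\one)=\nabla F((1-p)\one)$. If $h=Bz$ and $p_0>\frac12$, we replace $(v,p_0)$ by $(v^*,1-p_0)$. If $h=\varphi$, we replace $v$ by $\frac12(v+v^*)$, which is sampled with one query, and $\mu$ by $2\,dp$ on $[0,\frac12]$. Neither change affects the value. In the Shapley case we also discard $p<\eps^4$, which moves the value by at most $6\eps^2$ by \eqref{bessel}. Thus, in Sections \ref{sec:groups}--\ref{sec:error},
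\[
\mu=2\,dp\ \text{ on }[\eps^4,\tfrac12]\qquad\text{or}\qquad\mu=\delta_{p_0}\ \text{ with }p_0\le\tfrac12 .
\]
We write $\bar h$ for the resulting value \eqref{value} and set $e=\bar h-a$.

\subsection{Sampling for random groups}\label{sec:groups}

\begin{definition}
Let $d=\lceil\eps^{-1/2}\rceil$. The random coalition structure is the $d\times n$ matrix $\Pi$ whose columns are independent and uniform over the $2d$ signed standard basis vectors of $\R^d$.
\end{definition}

Thus the players are split into $d$ pairs of groups, and each coordinate of $\Pi e$ is a difference of two group sums. Expanding the square gives
\begin{equation}\label{sketch}
\E\|\Pi e\|^2=\|e\|^2,\qquad \operatorname{Var}\|\Pi e\|^2\le2\|e\|^4/d .
\end{equation}
One query serves all coordinates of $\Pi\bar h$, as we now show.

\begin{lemma}\label{lem:Y}
There are a known number $c_0\in[c,\frac12]$ and a vector $\beta=\beta(\Pi)$ with $\E\|\beta\|=o(\eps)$ such that, given $\Pi$, one query produces a random vector $Y\in\R^d$ with
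\[
\|Y\|^2=\tfrac d2,\qquad\E[YY^\top|\Pi]=\tfrac12I,\qquad\E[Y|\Pi]=c_0(\Pi\bar h+\beta).
\]
\end{lemma}

\begin{proof}
Fix $p$. Let $\nu=\lceil\max(2pd,\sqrt d)\rceil$ and $q=\nu/(2d)$, so that $p\le q\le\min(\frac12,p+d^{-1/2})$. Let $u$ be uniform over the vectors in $\{0,\pm1\}^d$ with exactly $\nu$ nonzero entries. Set
\[
S_u=\{i:(\Pi^\top u)_i=1\},\qquad\xi^u=\one_{S_u}-q\one,\qquad z(\gamma,u)=p\one+\gamma\tfrac pq\,\xi^u,\quad\gamma\in[0,1].
\]
The point $z(\gamma,u)=(1-\gamma)p\one+\gamma\frac pq\one_{S_u}$ lies in $[0,1]^n$. Since the signs of $u$ are independent and symmetric, $\E_u[uu^\top]=2qI$ and $\E_u[u(\xi^u)^\top]=q\Pi$.

Let $\omega_0$ be the signed measure on $32$ equally spaced points of $[0,1]$ such that $\int P\,d\omega_0=P'(0)$ for all polynomials of degree at most $31$. By \eqref{fourier},
\begin{equation}\label{stage1}
\E_u\Big[u\int F(z(\gamma,u))\,\omega_0(d\gamma)\Big]=p\,\Pi\nabla F(p\one)+\E_u[uR_u],\qquad
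R_u=\sum_{k\ge32}\Big(\int\gamma^kd\omega_0\Big)H_k\Big(\frac{p\,\xi^u}{q\sigma}\Big).
\end{equation}

To bound the remainder, fix $u,u'$ and let $b=\#\{j:u_j=u_j'\ne0\}$. As functions of $\Pi$, the pairs $(\xi_i^u,\xi_i^{u'})$, $i\in N$, are independent and centered, and
\[
\rho:=\Big(\frac p{q\sigma}\Big)^2\E_\Pi[\xi_i^u\xi_i^{u'}]=\frac p{(1-p)q}\Big(\frac b\nu-q\Big).
\]
Since $p\le q\le\frac12$, we have $|\rho|\le1$ and $|\rho|\le2|b/\nu-q|$. Distinct monomials are orthogonal, so \eqref{fourier} gives $|\E_\Pi[R_uR_{u'}]|\le\|\omega_0\|^2\rho^{32}$.

Now let $u,u'$ be independent. The size of the intersection of their supports is hypergeometric with $\nu$ draws and mean $2q\nu$. Given that size, $b$ is binomial with parameter $\frac12$. Hoeffding's inequality \cite{Hoeffding} applies to both laws and gives $\E\rho^{32}\le C\nu^{-16}\le Cd^{-8}$. Therefore
\[
\E_\Pi\big\|\E_u[uR_u]\big\|^2=\E_{u,u'}\big[\langle u,u'\rangle\,\E_\Pi[R_uR_{u'}]\big]\le Cd^{-7}.
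\]
Hence $\beta=\int p^{-1}\E_u[uR_u]\,\mu(dp)$ satisfies $\E\|\beta\|\le CL\eps^{7/4}$.

Finally, let $W_0=\int p^{-1}\sqrt q\,\mu(dp)$. From $\sqrt p\le\sqrt q\le\sqrt p+d^{-1/4}$ we get $1\le W_0\le C$. Draw $p$ from $W_0^{-1}p^{-1}\sqrt q\,\mu(dp)$, draw $\gamma$ from $|\omega_0|/\|\omega_0\|$, draw $u$, and query $\cS_{z(\gamma,u)}$. Round the answer at random to $\tilde v\in\{\pm1\}$, preserving its mean, and set
\[
Y=\sign(\omega_0\{\gamma\})\,\frac{\tilde v\,u}{2\sqrt q}.
\]
The first two identities are immediate. The third follows from \eqref{stage1} with $c_0=(2W_0\|\omega_0\|)^{-1}$.
\end{proof}

Let $K=\lceil\kappa\eps^{-2}\rceil$. Given $\Pi$, take independent copies $Y_1,\dots,Y_K$ of $Y$ and an independent $G'\sim N(0,\frac12I)$, and set
\begin{equation}\label{Z}
Z=\frac1{\sqrt K}\sum_{k=1}^K(Y_k-c_0\Pi a)+G',\qquad\lambda=\E[Z|\Pi]=c_0\sqrt K\,(\Pi e+\beta).
\end{equation}
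We compare the law $\PP$ of $(\Pi,Z)$ with the law $\PP^*$ under which $Z=\lambda+G$, where $G\sim N(0,I)$ is independent of $\Pi$.

\begin{lemma}\label{lem:gauss}
For every measurable $\psi$ with values in $[0,1]$, we have $\E[\psi(\Pi,Z)]\le\sqrt2\,\E^*[\psi(\Pi,Z)]+C\eps^{1/4}$.
\end{lemma}

\begin{proof}
Fix $\Pi$. The third derivative of $x\mapsto\E[\psi(\Pi,x+G')]$ along a unit vector is bounded by an absolute constant, as one sees by differentiating the Gaussian density. Following Lindeberg, replace the $Y_k$ one at a time by Gaussian vectors with the same mean and covariance. By Taylor's formula, the expectation changes in total by at most $Cd^{3/2}K^{-1/2}\le C\eps^{1/4}$. The new law of $Z$ is $N(\lambda,I-\bar Y\bar Y^\top)$, where $\bar Y=\E[Y|\Pi]$. Since $\bar Y\bar Y^\top\preceq\frac12I$, its density is at most $(1-\|\bar Y\|^2)^{-1/2}\le\sqrt2$ times that of $N(\lambda,I)$.
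\end{proof}

\subsection{Sampling for a weighted sum of game values}

Let $y=\Pi^\top Z$. We now express $\langle y,\bar h\rangle$, up to a small bias, as an integral over a product space. The groups are the level sets of $y$. For $t\ge0$ set
\[
q(t)=\frac{\#\{j:|Z_j|>t\}}{2d},\qquad\xi_t^\pm=\one_{\{i:\,\pm y_i>t\}}-q(t)\one .
\]
If $\|Z\|_\infty\le L$, then
\begin{equation}\label{layer}
y=\int_0^L(\xi_t^+-\xi_t^-)\,dt .
\end{equation}
When $q(t)=0$ both vectors $\xi_t^\pm$ vanish, and we omit such $t$ from all integrals.

\begin{definition}\label{def:theta}
Given $p$ and $q=q(t)>0$, set
\[
r=\begin{cases}2,&q<p,\\1+p^{-1/2},&q\ge p,\end{cases}\qquad
D=\Big\lceil\frac{8(2L+6\kappa/r)}{\log(1/\min(p,q))}\Big\rceil .
\]
Let $\omega_{p,t}$ be the measure of Lemma \ref{lem:riesz} for the degree $D$ and the interval $[-\frac14,\frac14\max(p,q)^{-1/8}]$, so that $\|\omega_{p,t}\|\le4D\max(p,q)^{1/16}$. Define
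\[
\Theta=\sum_\pm\pm\int_0^L\!\!\int\!\!\int F(p\one+ps\,\xi_t^\pm)\,\omega_{p,t}(ds)\,\frac{\mu(dp)}p\,dt,\qquad
W=2\int_0^L\!\!\int\|\omega_{p,t}\|\,\frac{\mu(dp)}p\,dt .
\]
\end{definition}

The argument of $F$ lies in $[0,1]^n$, because $s\ge-\frac14$, $sq\le\frac14$ and $p|s|\le\frac14$. Thus $\Theta$ is the integral of $v$ against a known signed measure on tuples $(\pm,t,p,s,S)$, of norm $W$. Draw a tuple from the normalized absolute value of this measure, query $S$, and multiply the answer by $W$ and by the sign of the measure. The result is an unbiased estimate of $\Theta$ that is bounded by $W$ and uses one query.

\begin{lemma}\label{lem:theta}
Suppose $\|e\|\le5\eps$. With $\PP^*$-probability $1-o(1)$,
\begin{itemize}
\item[$(i)$] $W\le C\kappa$;
\item[$(ii)$] $|\Theta-\langle y,\bar h\rangle|\le\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event that
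\[
\|\lambda\|^2\le10\kappa,\qquad\langle\lambda,G\rangle\le\kappa,\qquad\frac1d\sum_je^{G_j^2/4}\le2,\qquad\|Z\|_\infty\le L .
\]
By \eqref{sketch} and Lemma \ref{lem:Y}, $\|\Pi e+\beta\|\le6\eps$ with probability $1-o(1)$, which gives the first condition. The other three then follow from Chebyshev's inequality, the law of large numbers (the mean is $\sqrt2$), and a union bound. So $\PP^*(\mathcal G)=1-o(1)$.

$(i)$ On $\mathcal G$ at most $10\kappa$ coordinates of $\lambda$ exceed $1$ in absolute value, so $q(t)\le e^{-(t-1)^2/4}+5\kappa/d$ for $t\ge1$. Together with $q\le\frac12$, this gives $\log(1/q(t))\ge c\min(1+t^2,L)$ for all $t\ge0$. Hence
\[
\int_0^L\frac{dt}{\log(1/q(t))}\le C,\qquad\int_0^Lq(t)^{1/16}\,dt\le C .
\]
Where $q<p$, we have $D\le1+C\kappa/\log(1/q)$ and $\|\omega_{p,t}\|/p\le4Dp^{-15/16}$. This region contributes at most $C(L+\kappa)$ to $W$. Where $q\ge p$, we have $1/r\le\sqrt p$, so the contribution is at most
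\[
C\int_0^Lq(t)^{1/16}dt\cdot\int\Big(1+\frac L{\log(1/p)}+\kappa\sqrt p\Big)\frac{\mu(dp)}p\le C\kappa .
\]
For the Shapley value, the middle term is the source of the factor $\log L$.

$(ii)$ By \eqref{fourier} and Lemma \ref{lem:riesz}, the error of the differentiation formula is
\[
R_{p,t}^\pm:=\int F(p\one+ps\,\xi_t^\pm)\,\omega_{p,t}(ds)-p\langle\xi_t^\pm,\nabla F(p\one)\rangle
=\sum_{k>D}H_k(\xi_t^\pm)\int\Big(\frac{ps}\sigma\Big)^k\omega_{p,t}(ds),
\]
and $|ps/\sigma|\le\frac12p^{3/8}$ on the support of $\omega_{p,t}$.

Let $\PP^0$ be the law under which $Z\sim N(0,I)$ is independent of $\Pi$. Under $\PP^0$ and given $Z$, the quantities $q$, $r$, $D$, $\omega_{p,t}$ are fixed. The coordinates of $\xi_t^\pm$ are then independent, centered, bounded by $1$, and of variance at most $q$. If $q<p$, orthogonality gives $\|H_k(\xi_t^\pm)\|_r\le q^{k/2}$. If $q\ge p$, Lemma \ref{lem:bonami} gives $\|H_k(\xi_t^\pm)\|_r\le p^{-k/4}$. In both cases, conditionally on $Z$,
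\[
\|R_{p,t}^\pm\|_r\le4D\sum_{k>D}2^{-k}\min(p,q)^{k/8}\le2\min(p,q)^{D/8}\le2\eps^2e^{-6\kappa/r}.
\]

On $\mathcal G$ we have $d\PP^*/d\PP^0=\exp(\langle\lambda,G\rangle+\frac12\|\lambda\|^2)\le e^{6\kappa}$. Let $A$ be either of the events $\{q(t)<p\}$ and $\{q(t)\ge p\}$. It depends only on $Z$, and $r$ is constant on it. By Jensen's inequality,
\[
\E^*\big[1_{\mathcal G\cap A}|R_{p,t}^\pm|\big]\le\big(e^{6\kappa}\,\E^0[1_A|R_{p,t}^\pm|^r]\big)^{1/r}\le2\eps^2 .
\]
Integrating against $p^{-1}\mu(dp)\,dt$ and using \eqref{layer}, we obtain $\E^*[1_{\mathcal G}|\Theta-\langle y,\bar h\rangle|]\le CL^2\eps^2$. Markov's inequality completes the proof.
\end{proof}

\subsection{Sampling for the squared error}\label{sec:error}

Let $\Delta=\|h[v]-a\|^2$. The two steps combine into Algorithm \ref{alg}, in which $C_1$ is a large integer constant.

\begin{algorithm}[ht]
\KwIn{Claim $a\in\R^n$, scale $\eps$, query access to $v$.}
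\KwOut{Estimate $\hat\Delta$ of $\Delta$.}
Draw the coalition structure $\Pi$ and set $K:=\lceil\kappa\eps^{-2}\rceil$\;
Draw $Y_1,\dots,Y_K$ as in Lemma \ref{lem:Y}, form $Z$ by \eqref{Z}, and set $y:=\Pi^\top Z$\;
Let $\hat\Theta$ be the average of $C_1K$ independent one-query estimates of $\Theta$\;
\Return{$\hat\Delta:=(\hat\Theta-\langle y,a\rangle)/(c_0\sqrt K)$}\;
\caption{Monte Carlo sampling for the squared error at scale $\eps$}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:scale}
Fix $\eta\in(0,1)$. If $\Delta\le16\eps^2$, the output of Algorithm \ref{alg} satisfies $|\hat\Delta-\Delta|\le\eta\eps^2$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
We have $\|e\|\le5\eps$ and $\|e\|^2=\Delta+o(\eps^2)$. Work first under $\PP^*$. Since $\langle y,e\rangle=\langle\lambda+G,\Pi e\rangle$,
\[
\hat\Delta=\|\Pi e\|^2+\langle\beta,\Pi e\rangle+\frac{\langle G,\Pi e\rangle}{c_0\sqrt K}
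+\frac{\Theta-\langle y,\bar h\rangle}{c_0\sqrt K}+\frac{\hat\Theta-\Theta}{c_0\sqrt K}.
\]
Note that $K^{-1/2}=o(\eps)$. By \eqref{sketch} and Lemmas \ref{lem:Y} and \ref{lem:theta}, with probability $1-o(1)$ the first term is $\Delta+o(\eps^2)$, the next three are $o(\eps^2)$, and $W\le C\kappa$. Given $(\Pi,Z)$ with $W\le C\kappa$, the last term is centered, with standard deviation at most $W/(c_0\sqrt{C_1}K)\le C\eps^2/\sqrt{C_1}$. For large $C_1$ the failure probability under $\PP^*$ is therefore at most $\frac1{20}$. Now apply Lemma \ref{lem:gauss} to the conditional probability of failure given $(\Pi,Z)$.
\end{proof}

It remains to remove the assumption on $\Delta$.

\begin{theorem}\label{thm:upper}
Assume {\rm(A1)--(A2)}, let $h\in\{\varphi,Bz\}$, and fix $\eta\in(0,1)$.
\begin{itemize}
\item[$(i)$] For $\delta\in(0,\frac12)$, there is an algorithm that makes at most $C\kappa\eps^{-2}\log(1/\delta)$ queries and, for every $n$, $v$ and $a$, returns $\hat\Delta$ such that $|\hat\Delta-\Delta|\le\eta(\Delta+\eps^2)$ with probability at least $1-\delta$.
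\item[$(ii)$] Consequently, $K_h(n,\eps)\le C\kappa\eps^{-2}$ for every $n$.
\end{itemize}
\end{theorem}

\begin{proof}
First compute $Z$ at scale $\eps$ and let $\hat e=\|Z\|/(c_0\sqrt K)$. We have $\E\|Z-\lambda\|^2\le d$ and $\sqrt{d/K}=o(\sqrt\eps)$. So, by \eqref{sketch} and Lemma \ref{lem:Y}, with probability $1-o(1)$,
\[
|\hat e-\sqrt\Delta|\le\tfrac\eta{10}\big(\sqrt\Delta+\sqrt\eps\big).
\]
If $\hat e>\sqrt\eps$, this implies $|\hat e^2-\Delta|\le\eta\Delta$, and we return $\hat e^2$. Otherwise $\sqrt\Delta\le2\sqrt\eps$.

In that case let $\eps_j=2^j\eps$, and let $j^*$ be the largest $j$ with $\eps_j\le\sqrt\eps$. Then $\Delta\le16\eps_{j^*}^2$. For $j=j^*,\dots,0$, let $\hat\Delta_j$ be the median of $C(j+1)$ runs of Algorithm \ref{alg} at scale $\eps_j$. Return $\hat\Delta_j$ as soon as $\hat\Delta_j>2\eps_j^2$ or $j=0$.

If $\Delta\le16\eps_j^2$, then by Lemma \ref{lem:scale} we have $|\hat\Delta_j-\Delta|\le\eta\eps_j^2$ except with probability $2^{-j}/10$. Suppose that no such exception occurs. If we continue past $j$, then $\Delta\le3\eps_j^2\le16\eps_{j-1}^2$, so the hypothesis is preserved. If we stop at $j>0$, then $\Delta\ge\eps_j^2$ and the error is at most $\eta\Delta$. If we stop at $j=0$, the error is at most $\eta\eps^2$.

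The total failure probability is at most $\frac14$, and the cost is at most $C\sum_j(j+1)4^{-j}\kappa\eps^{-2}$. The median of $C\log(1/\delta)$ repetitions gives $(i)$. For $(ii)$, take $\eta=\frac14$ and accept when $\hat\Delta\le2\eps^2$.
\end{proof}

\subsection{Sampling for the integrated error of marginal coalitional values}

An explainer is a map $x\mapsto a(x)\in\R^n$. For a partition $\mathcal P$ into $m$ groups, let $Ow(x)$ be the Owen value of $v^{ME}(\cdot;x)$, and let
\[
\MISE=\E_{x\sim P_X}\|a(x)-Ow(x)\|^2 .
\]
The case $m=1$ is the Shapley value. We assume that each block $a_{S_j}(x)$ has norm at most $4$. This is a mild condition, since the true blocks have norm at most $\pi$.

\begin{theorem}\label{thm:mise}
Let $|f|\le1$ and fix $\eta\in(0,1)$. With $O(m\eps^{-2}\log^3\frac m\eps\log\log\frac m\eps)$ model calls and samples of $X$, one can estimate $\MISE$ within $\eta(\MISE+\eps^2)$ with probability at least $\frac23$.
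\end{theorem}

\begin{proof}
Draw $x\sim P_X$ and a uniform group index $j$. Let $\Delta_{x,j}\le64$ be the squared error of $a_{S_j}(x)$ as a claim for the Shapley value of $v_j^{ME}(\cdot;x)$. Then $\MISE=m\bar\Delta$, where $\bar\Delta=\E\Delta_{x,j}$. It suffices to estimate $\bar\Delta$ within $\eta(\bar\Delta+\eps^2)$ at cost $C\kappa L^2\eps^{-2}$, and then to replace $\eps$ by $\eps/\sqrt m$.

Let $\eta'=\eta/10$, and draw also a threshold $U$ uniformly from $[0,64]$. If $U<\eta'\eps^2$, record $0$. Otherwise use Lemma \ref{lem:product} and Theorem \ref{thm:upper} to find $\hat\Delta$ within $\eta'(\Delta_{x,j}+U)$ of $\Delta_{x,j}$, with failure probability $\eta'\eps^2/64$. Record $64$ if $\hat\Delta>U$, and $0$ if not. Barring failure, $\hat\Delta>U$ holds when $U<\frac{1-\eta'}{1+\eta'}\Delta_{x,j}$ and fails when $U>\frac{1+\eta'}{1-\eta'}\Delta_{x,j}$.

The mean of a record is therefore within $3\eta'(\bar\Delta+\eps^2)$ of $\bar\Delta$, and its variance is at most $C(\bar\Delta+\eps^2)$. By Chebyshev's inequality, the average of $C\eps^{-2}$ records has the required accuracy with probability $0.9$. The expected cost of a record is at most $C\kappa L\int_{\eta'\eps^2}^{64}dU/U\le C\kappa L^2$. Stopping when the total cost exceeds ten times the bound on its mean adds at most $0.1$ to the failure probability.
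\end{proof}

\begin{remark}\rm
Under (A1)--(A2) the factor $m$ is necessary if every group has at least two members. Pick distinct $i_j,i_j'\in S_j$. Let $v^{(j)}(S)=2\eps(1_{i_j\in S}-1_{i_j'\in S})$ if $S$ splits no group other than $S_j$, and $v^{(j)}(S)=0$ otherwise. The Owen value of $v^{(j)}$ has norm $2\sqrt2\,\eps$, and these $m$ games have disjoint supports. Let all answers be $\pm1$. On the zero game, an algorithm with $K$ queries puts at most $K/m$ of them on average in the support of some $v^{(j)}$. The Kullback--Leibler divergence between the two transcripts is then at most $C\eps^2K/m$, so verifying $a=0$ requires $K\ge cm\eps^{-2}$.
\end{remark}

\section{Optimality of the sampling algorithm}\label{sec:lower}

We hide a random vector of values under a random polynomial game whose value is zero. The main step is to show that every direction is the value of a polynomial game that is uniformly small and has moderate coefficients. This limits what any sequence of queries can reveal about any one direction.

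\subsection{Polynomial games}

We define classes of coalitions $\cC_\ell$, points $x_S$ in the unit ball of $\R^n$, weights $w_\ell$ and a subspace $V$.

\begin{itemize}
\item For $h=Bz$ there is one class $\cC_1=2^N$, with $x_S=n^{-1/2}(\one_S-p_0\one)$, $w_1=1$ and $V=\R^n$.
\item For $h=\varphi$ we take $V=\one^\perp$ and, for integers $1\le\ell\le\sqrt L$,
\[
\cC_\ell=\{S:2^{-\ell}n\le|S|<2^{1-\ell}n\},\qquad x_S=2^{-\ell/2}\sqrt n\Big(\frac{\one_S}{|S|}-\frac\one n\Big),\qquad w_\ell=2^{-\ell/2}\log2 .
\]
\end{itemize}

\begin{definition}
Let $\cH$ be the space of tuples $P=(P_\ell)$ of polynomials on $\R^n$ of degree at most $L$. The game $g_P$ equals $P_\ell(x_S)$ on $\cC_\ell$ and vanishes outside the classes. Writing $P_\ell(x)=\sum_k\langle A_{\ell,k},x^{\otimes k}\rangle$ with symmetric tensors $A_{\ell,k}$, set $\|P\|_\cH^2=\sum_{\ell,k}4^k\|A_{\ell,k}\|_F^2$. Let $|P|_*$ be the infimum of $\sum2^k|\alpha|$ over all ways of writing the $P_\ell$ as sums of terms $\alpha\langle u_1,x\rangle\cdots\langle u_k,x\rangle$ with unit vectors $u_i$.
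\end{definition}

The norm $|\cdot|_*$ is submultiplicative on polynomials, and $\|g_P\|_\infty\le2\|P\|_\cH\le2|P|_*$. By efficiency of the Shapley value, $h[g_P]\in V$. We write $\pr$ for the orthogonal projection onto $V$.

\begin{lemma}\label{lem:linear}
For fixed $\eps$ there is a sequence $\delta_n\to0$ such that, for all $P\in\cH$,
\[
\Big\|\sqrt n\,h[g_P]-\sum_\ell w_\ell\pr\nabla P_\ell(0)\Big\|\le\delta_n|P|_* .
\]
For large $n$ there is also a linear map $B:V\to\cH$ with $h[g_{Bu}]=u$ and $\|Bu\|_\cH\le C\sqrt n\,\|u\|$.
\end{lemma}

\begin{proof}
It suffices to treat one term $\langle u_1,x\rangle\cdots\langle u_k,x\rangle$ on one class $\cC_\ell$. Call its game $g$. If $k=0$, then $h[g]=0$; for the Shapley value this follows from symmetry and efficiency.

Let $k=1$. For $h=Bz$ we have $\sqrt n\,h[g]=u_1$. For $h=\varphi$, let $\E_s$ denote the average over coalitions of size $s$. Since $g(\varnothing)=g(N)=0$,
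\[
\varphi[g]=\sum_{s=1}^{n-1}\frac n{s(n-s)}\,\E_s\big[g(S)(\one_S-\tfrac sn\one)\big].
\]
The covariance of $\one_S$ under $\E_s$ is $\frac{s(n-s)}{n(n-1)}\pr$. Hence
\[
\sqrt n\,\varphi[g]=2^{-\ell/2}\frac n{n-1}\Big(\sum_{2^{-\ell}n\le s<2^{1-\ell}n}\frac1s\Big)\pr u_1,
\]
and the scalar factor tends to $w_\ell$. In both cases we may take for $Bu$ a multiple of $\langle u,x\rangle$ on $\cC_1$.

Let $k\ge2$. Then $|g(S)|\le|\langle u_1,x_S\rangle\langle u_2,x_S\rangle|$. For $S\in\cC_\ell$ and $p$ in the support of $\mu$,
\[
|\langle u_i,x_S\rangle|\le2^{\ell/2}n^{-1/2}|\langle\pr u_i,\one_S-p\one\rangle| .
\]
For $S=\cS_{p\one}$ the last inner product has fourth moment at most $3$. By \eqref{bessel}, $\|h[g]\|\le C2^\ell/n$.
\end{proof}

\begin{lemma}\label{lem:extremal}
For every unit vector $u\in V$ there is $P\in\cH$ with
\[
\|g_P\|_\infty\le5,\qquad|P|_*\le\eps^{-1/8},\qquad\sum_\ell w_\ell\langle\nabla P_\ell(0),u\rangle\ge c\kappa .
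\]
\end{lemma}

\begin{proof}
For odd $D$ let $T_D(t)=\sin(D\arcsin t)$, which is the Chebyshev polynomial of degree $D$ up to sign. It satisfies $T_D'(0)=D$, $|T_D(t)|\le\min(1,D|t|)$ on $[-1,1]$, and $|T_D'|\le2D$ on $[-\frac12,\frac12]$. The absolute values of its coefficients sum to at most $3^D$.

For $h=Bz$, take $P_1=T_D(\langle u,x\rangle)$ with $D$ the largest odd integer not exceeding $L/20$. Then $|P|_*\le6^D\le\eps^{-1/8}$, and the claim follows.

For $h=\varphi$, let $\Lambda=(\log L)^2$, and let $u'$ be obtained from $u$ by keeping only the coordinates with $\sqrt n|u_i|>\Lambda$.

\smallskip
\emph{Case 1: $\|u'\|^2\ge\frac12$.} We have $\|u'\|_1\le\sqrt n/\Lambda$, and on $\cC_1$ the coordinates of $x_S$ are at most $n^{-1/2}$ in absolute value. So $P_1=T_D(\Lambda\langle u',x\rangle)$ is bounded by $1$ on $\cC_1$. Set the other $P_\ell$ to zero, and let $D$ be the largest odd integer not exceeding $L/(8\log(6\Lambda))$. Then $|P|_*\le(6\Lambda)^D\le\eps^{-1/8}$ and $\langle\nabla P_1(0),u\rangle\ge D\Lambda/2\ge c\kappa$.

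\smallskip
\emph{Case 2: $\|u'\|^2<\frac12$.} The players with $\frac12<\sqrt n|u_i|\le\Lambda$ carry at least $\frac14$ of $\|u\|^2$. Group them by the sign and the dyadic size of $\sqrt n\,u_i$. This gives at most $2\log_2\Lambda+4$ groups. Discard the groups with fewer than $n\Lambda^{-3}$ members, each of which carries at most $1/\Lambda$. The remaining groups $A_1,\dots,A_M$ carry at least $\frac18$, and $2^M\le16\Lambda^2$. Set
\[
z_k^0=\sqrt{|A_k|/n}\ge\Lambda^{-3/2},\qquad\theta_k=|A_k|^{-1/2}\sum_{i\in A_k}u_i .
\]
Within a group the $u_i$ have one sign and differ by a factor of at most $2$, so $\frac1{32}\le\|\theta\|^2\le1$.

Fix $\ell$ with $\log L\le\ell\le\sqrt L$, and let $D$ be the largest odd integer not exceeding $L/(40\ell)$. Then $D\ge c\sqrt L$. The function $Q(t)=T_D(t)/(Dt)$ is an even polynomial with $Q(0)=1$. On $(0,\frac12]$ it satisfies $|Q(t)|\le\min(1,\frac1{Dt})$ and $|Q'(t)|\le3/t$. Define a polynomial on $\R^M$ by
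\[
\psi(z)=D\,\langle\theta,z-z^0\rangle\,Q(\rho)^2,\qquad\rho=\tfrac14\|z-z^0\| .
\]
Then $\nabla\psi(z^0)=D\theta$. On the unit ball $\rho\le\frac12$, and the bounds on $Q$ give
\begin{equation}\label{bump}
|\psi(z)|\le4\min\Big(1,\frac1{D\rho}\Big),\qquad\|\nabla\psi(z)\|\le\frac7\rho .
\end{equation}

Let $\Psi(z)=\sum\psi(\pm z_1,\dots,\pm z_M)$, where the sum is over all choices of signs. If $z$ is in the unit ball and has nonnegative coordinates, then every term with a minus sign has $\rho\ge\frac14\Lambda^{-3/2}$. Since $2^M\Lambda^{3/2}=o(D)$, \eqref{bump} yields
\begin{equation}\label{Psi}
|\Psi(z)|\le5\ \text{ for all such }z,\qquad\|\nabla\Psi(z^0)-D\theta\|=o(D).
\end{equation}
Being even in each variable, $\Psi$ has the form $R(z_1^2,\dots,z_M^2)$ for a polynomial $R$ of degree at most $D$. We set
\[
P_\ell(x)=R(t_1(x),\dots,t_M(x)),\qquad t_k(x)=\frac{|A_k|}n+2^{\ell/2}n^{-1/2}\langle\one_{A_k},x\rangle ,
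\]
and $P_\ell=0$ for $\ell<\log L$. We check the three properties in turn.

For $S\in\cC_\ell$ we have $t_k(x_S)=|S\cap A_k|/|S|$. These numbers are nonnegative with sum at most $1$, so $|P_\ell(x_S)|\le5$ by \eqref{Psi}.

The absolute values of the coefficients of $\rho^2$ sum to at most $M$. Hence those of $R$ sum to at most $2^{M+1}DM(3M)^{2D}$, which is at most $2^{3\ell D}$ because $M=O(\log\log L)$ and $\ell\ge\log L$. Also $|t_k|_*\le2^\ell$. Thus $|P_\ell|_*\le2^{4\ell D}\le2^{L/10}$, and $|P|_*\le\sqrt L\,2^{L/10}\le\eps^{-1/8}$.

Finally, the derivative of $\sqrt{t_k}$ at $x=0$ in the direction $u$ is $2^{\ell/2-1}\theta_k$. By \eqref{Psi},
\[
w_\ell\langle\nabla P_\ell(0),u\rangle=\tfrac12\log2\,\langle\nabla\Psi(z^0),\theta\rangle\ge cL/\ell .
\]
Summing over $\log L\le\ell\le\sqrt L$ gives $cL\log L$.
\end{proof}

\begin{corollary}\label{cor:small}
For $n\ge n_0(\eps)$ and every unit vector $u\in V$, there is $P^u\in\cH$ with
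\[
h[g_{P^u}]=u,\qquad\|g_{P^u}\|_\infty\le C\sqrt n/\kappa,\qquad\|P^u\|_\cH\le\sqrt n\,\eps^{-1/8}.
\]
\end{corollary}

\begin{proof}
The set $\{\sqrt n\,h[g_P]:\|g_P\|_\infty\le5,\ |P|_*\le\eps^{-1/8}\}$ is a compact convex subset of $V$. By Lemmas \ref{lem:linear} and \ref{lem:extremal}, for large $n$ its support function is at least $c\kappa/2$ at every unit vector of $V$. By separation it contains the ball of that radius in $V$. Rescaling gives the claim.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $h\in\{\varphi,Bz\}$ and $n\ge n_0(\eps)$. Every $\eps$-verifier for $h$ makes at least $c\kappa\eps^{-2}$ queries in the worst case. This holds even if $a=0$, the game takes values in $\{-1,1\}$, and evaluations are exact.
\end{theorem}

\begin{proof}
\emph{The two distributions.} Let $\cH_0=\{P\in\cH:h[g_P]=0\}$, and let $\Gamma$ be a standard Gaussian vector in this Euclidean space. Let $\zeta(S)$, $S\subseteq N$, be standard normal variables. Under $\PP_0$ set $\xi=0$. Under $\PP_1$ let $\xi\sim N(0,\tau^2I_V)$ with $\tau=4\eps/\sqrt n$. All these variables are independent. Define
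\[
g=\sqrt\eps\,g_\Gamma+g_{B\xi},\qquad v(S)=\sign\big(g(S)+\zeta(S)\big).
\]
Then $h[g]=\xi$, and each $g(S)$ is a centered Gaussian variable of variance at most $C\eps$.

Let $\bar v=\E[v\,|\,g]$. Since $|\bar v(S)-\sqrt{2/\pi}\,g(S)|\le|g(S)|^3$, \eqref{bessel} gives
\[
\E\big\|h[\bar v]-\sqrt{2/\pi}\,\xi\big\|\le C\eps^{3/2}.
\]
Given $g$, the values of $v-\bar v$ are independent and centered, with variance at most $1$. The gradient of its multilinear extension at $p\one$ is $\sigma^{-2}\sum_S\PP(\cS_{p\one}=S)(v-\bar v)(S)(\one_S-p\one)$. The mean squared norm of this vector is at most $n\sigma^{-4}\max(p,1-p)^n$, and also at most $\sigma^{-2}$ by \eqref{fourier}. By dominated convergence, $\E\|h[v-\bar v]\|\to0$ as $n\to\infty$.

Under $\PP_1$, $\|\xi\|\to4\eps$ in probability as $n\to\infty$, and $4\sqrt{2/\pi}>3$. Thus, for large $n$,
\[
\PP_0(\|h[v]\|\le\eps)\ge0.99,\qquad\PP_1(\|h[v]\|\ge2\eps)\ge0.99 .
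\]
A verifier therefore distinguishes $\PP_0$ from $\PP_1$ with advantage at least $0.3$. We may fix its internal randomness, assume that it queries exactly $K$ distinct coalitions, and reveal $g(S)+\zeta(S)$ at each query. By Pinsker's inequality, the Kullback--Leibler divergence $\mathrm{KL}$ of the transcript under $\PP_0$ from the transcript under $\PP_1$ is at least $0.18$.

\smallskip
\emph{The likelihood ratio.} Let $S_1,\dots,S_K$ be the queries and $O\in\R^K$ the answers. Let $\mathcal E:\cH\to\R^K$ be the map $P\mapsto(g_P(S_k))_{k\le K}$, and let $\mathcal E_0$ be its restriction to $\cH_0$. Set
\[
\Sigma=I+\eps\,\mathcal E_0\mathcal E_0^*,\qquad J=(\mathcal EB)^*\Sigma^{-1}\mathcal EB,\qquad U=(\mathcal EB)^*\Sigma^{-1}O .
\]
Each query is a function of the earlier answers. So, given $\xi$, the density of the transcript is the $N(\mathcal EB\xi,\Sigma)$ density at $O$. Its ratio to the density under $\PP_0$ is $\exp(\langle\xi,U\rangle-\frac12\langle\xi,J\xi\rangle)$. Integrating over $\xi$ gives
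\[
2\,\mathrm{KL}=\E_0\big[\log\det(I+\tau^2J)-\tau^2\langle U,(I+\tau^2J)^{-1}U\rangle\big]
\le\E_0\big[\tau^2\tr J-\tau^2\|U\|^2+\tau^4\langle U,JU\rangle\big].
\]
The Cholesky factorization of $\Sigma$ writes $U=\sum_kb_kG_k$ and $J=\sum_kb_kb_k^\top$. Here $G_k$ is the standardized innovation of the $k$-th answer, which under $\PP_0$ is standard normal given the past, and $b_k\in V$ depends only on $S_1,\dots,S_k$. Hence $\E_0\|U\|^2=\E_0\tr J$, and
\begin{equation}\label{KL}
2\,\mathrm{KL}\le\tau^4\,\sup\|J\|\cdot\sup\tr J,
\end{equation}
where the suprema are over all sequences of queries.

\smallskip
\emph{Bounds on $J$.} Each row of $\mathcal EB$ has norm at most $C\sqrt n$ by Lemma \ref{lem:linear}, and $\Sigma\succeq I$. So $\tr J\le CnK$. For a unit vector $u\in V$, the ridge regression identity gives
\[
\langle u,Ju\rangle=\min_{P\in\cH_0}\big\{\|\mathcal E(Bu-P)\|^2+\eps^{-1}\|P\|_\cH^2\big\}.
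\]
Take $P=Bu-P^u\in\cH_0$, with $P^u$ from Corollary \ref{cor:small}. This yields $\|J\|\le Cn(K\kappa^{-2}+\eps^{-5/4})$. Substituting in \eqref{KL},
\[
0.18\le\mathrm{KL}\le C\Big(\frac{K\eps^2}\kappa\Big)^2+CK\eps^{11/4}.
\]
For small $c$ and $\eps$, this is impossible if $K\le c\kappa\eps^{-2}$.
\end{proof}

\begin{remark}\rm
Every game is a marginal game: take $x=\one$, $X=0$ and $f(\one_S)=v(S)$. Hence Theorem \ref{thm:lower} also bounds the number of model calls for classifiers on binary predictors.
\end{remark}

\section{Examples}\label{sec:examples}

\noindent{\bf Example 1: Data attribution.} Let $v(S)$ be a bounded statistic of a model trained on the subset $S$ of a dataset, so that a query is one retraining. A linear datamodel is a predictor $a_0+\langle a,\one_S-p_0\one\rangle$ of $v(S)$ for $S=\cS_{p_0\one}$. By \eqref{fourier}, its mean squared error exceeds that of the best linear predictor by
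\[
(a_0-F(p_0\one))^2+p_0(1-p_0)\|a-Bz[v]\|^2 .
\]
The first term is estimated from a sample mean and the second by Theorem \ref{thm:upper}. So an excess of at most $\gamma/4$ can be distinguished from an excess of at least $\gamma$ with $O(\gamma^{-1}\log\frac1\gamma)$ retrainings. The protocols of \cite{KPN} use $O(\gamma^{-3})$ retrainings without interaction and $O(\gamma^{-2})$ with it.

\medskip
\noindent{\bf Example 2: Level-one Fourier weight.} For $p_0=\frac12$ and $a=0$, $\Delta$ is four times the level-one Fourier weight of $v$. In unrestricted dimension, deciding whether a Boolean function has level-one weight at most $\gamma$ or at least $4\gamma$ therefore takes $\Theta(\gamma^{-1}\log\frac1\gamma)$ membership queries.

\medskip
\noindent{\bf Example 3: Comparing two models.} Apply Theorem \ref{thm:mise} to $\frac12(f_1-f_2)$ and $a=0$. This estimates the $L^2(P_X)$ distance between the marginal Shapley explanations of two bounded models with $\tilde O(\eps^{-2})$ model calls, without computing an explanation of either.

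\medskip
\noindent\textit{Conclusion.} Checking all $n$ values in Euclidean norm costs only a logarithmic factor more than estimating a single mean, and the Main Theorem identifies that factor. The results are asymptotic. The constants in our proofs are large, and we report no numerical experiments. The lower bounds concern large $n$ and verifiers that receive nothing but the claimed vector.

\appendix
\section*{Appendix}
\section{Two classical tools}

\begin{lemma}\label{lem:riesz}
Let $\alpha_1,\alpha_2>0$ and let $D\ge1$ be an integer. There is an explicit finitely supported signed measure $\omega$ on $[-\alpha_1,\alpha_2]$ with $\|\omega\|\le D/\sqrt{\alpha_1\alpha_2}$ and $\int P\,d\omega=P'(0)$ for all polynomials $P$ of degree at most $D$.
\end{lemma}

\begin{proof}
The interpolation formula of M.~Riesz \cite{Riesz} states that a trigonometric polynomial $\Phi$ of degree at most $D$ satisfies
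\[
\Phi'(\vartheta)=\sum_{k=1}^{2D}\frac{(-1)^{k+1}}{4D\sin^2(\vartheta_k/2)}\,\Phi(\vartheta+\vartheta_k),\qquad\vartheta_k=\frac{(2k-1)\pi}{2D},
\]
and that the absolute values of the coefficients sum to $D$. Apply it to $P(s(\vartheta))$, where $s(\vartheta)=\frac{\alpha_2-\alpha_1}2+\frac{\alpha_1+\alpha_2}2\cos\vartheta$, at a point with $s(\vartheta)=0$. There $|s'(\vartheta)|=\sqrt{\alpha_1\alpha_2}$.
\end{proof}

\begin{lemma}\label{lem:bonami}
Let $H$ be a homogeneous multilinear polynomial of degree $k$ whose squared coefficients sum to at most $1$. Let $\xi_1,\dots,\xi_n$ be independent, centered and $[-1,1]$-valued. Then $\|H(\xi)\|_r\le(r-1)^{k/2}$ for $r\ge2$.
\end{lemma}

\begin{proof}
For uniform signs this is Bonami's inequality \cite[Ch.~9]{OD}. In general, round each $\xi_i$ independently to a sign $\xi_i'$ with conditional mean $\xi_i$. The signs are independent and uniform, and $H(\xi)=\E[H(\xi')\,|\,\xi]$. Jensen's inequality gives the claim.
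\end{proof}

\end{document}
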